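\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\tp}{^{\rm T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\Var}{\mathrm{V}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\pD}{\phi_{\mathrm D}}
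\newcommand{\pK}{\phi_{\K}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{alg}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{Near-Optimal Subdata Selection in Linear Time for Big Data Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Information-based optimal subdata selection (IBOSS) chooses $k$ of $n$ observations on $p$ covariates in $O(np)$ time. Its guarantees for the determinant and for the slope variances lose a factor of order $p$, and they weaken further when the covariates are correlated. Known methods that guarantee nearly optimal subdata have a higher order of cost. We show that this tradeoff is unnecessary. For every full data set and every $k\ge Cp/\eps^2$, we select subdata whose criterion value is, with any prescribed confidence, within a factor $1+\eps$ of the best possible. The time is $O(np/\eps^2)$ for D-optimality and $O(np/\eps^4)$ for every linear criterion, including A-optimality, c-optimality and any weighted sum of slope variances. Both bounds have an additional term $k(p/\eps)^{O(1)}$ that does not involve $n$. There are no logarithmic factors and no assumptions on the covariate distribution or on conditioning. For D-optimality, the factor $\eps^{-2}$ is optimal among algorithms that examine the data points through inner products.
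\end{abstract}

\section{Introduction}
When a regression data set has too many observations to analyze, or when responses are costly to obtain, one works with subdata. With $n$ observations and $p$ covariates, ordinary least squares on the full data takes $O(np^2)$ time, and reading the data takes $O(np)$. A selection method should cost about as much as reading the data, and it should lose little compared with the best subdata of the same size $k$.

The IBOSS algorithm of \cite{WYS} meets the first requirement. It keeps the observations with extreme values of each covariate, and its slope variances can go to zero as $n$ grows with $k$ fixed. It does not meet the second. The determinant and variance bounds in Theorems 3 and 4 of that paper lose a factor of order $p$ even for uncorrelated covariates, and Section~\ref{sec:old} shows that this loss does occur.

Later methods are more efficient. Orthogonal subsampling \citep{OSS} takes $O(np\log k)$ time, but to our knowledge it has no guarantee relative to the best subdata. \cite{GS} derive D-optimal rules when the form of the covariate distribution is known, at a cost of the same order as the full analysis. \cite{Yang26} give an algorithm for several criteria that converges to an optimal bounded design under a regularity condition. It performs very well in simulations, and its worst-case bound is $O(kn^2p^2)$. Polynomial-time guarantees for arbitrary data are due to \cite{ALSW}, \cite{SX} and \cite{NST}. They solve a convex relaxation on the full data and then round it. A single gradient of that relaxation, computed directly, costs as much as the full analysis.

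Faster methods exist for the relaxation in which a point may be used repeatedly. For D-optimality this is the John ellipsoid problem. \cite{CCLY} solve it in $O\{\eps^{-1}\log(n/p)\}$ rounds of leverage score computations, \cite{WY} obtain a leading cost of $O\{\eps^{-1}np\log(n/p)\}$ by fast rectangular matrix multiplication, and \cite{Li26} study high accuracy. For c-optimality it is a linear program \citep{Elfving}, which can be solved in time $np+p^3$ up to polylogarithmic factors \citep{BLSS}. These methods depend more mildly on the accuracy than ours. However, they do not select distinct points, and their bounds exceed $np$ by unbounded factors.

In this paper we obtain near-optimal subdata at the $O(np)$ cost of IBOSS. The result has the following features: 1) the efficiency is at least $1-\eps$ for every full data set; 2) for fixed $\eps$, the leading cost is an absolute constant times $np$, with ordinary matrix arithmetic; 3) it covers A- and c-optimality, which \cite{WYS} left for future study; and 4) the responses are not used, so the usual least squares inference remains valid. We know of no earlier method with the first two properties. The price is that the algorithms are randomized, and that the term $np$ dominates only when $n/k$ exceeds a fixed power of $p/\eps$.

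Our algorithms follow \cite{Clarkson} in solving the problem on a random sample and adding the points that violate the optimality conditions. We look for these points by random projections, as \cite{DMMW} do for leverage scores. Finding all of them in this way would cost a factor $\log n$. We instead allow every point to be missed, and we bound the expected damage to one fixed optimal design. A related comparison with a fixed optimum is used for matchings by \cite{Assadi}.

Section~\ref{sec:frame} sets up the problem and states the main theorem. Section~\ref{sec:D} treats D-optimality and gives the lower bound. Section~\ref{sec:L} treats variances of parameter estimators, and Section~\ref{sec:end} lists open questions. All proofs are in the appendix.

\section{The framework}\label{sec:frame}
Consider the model $y_i=\x_i\tp\bbeta+\varepsilon_i$, $i=1,\ldots,n$, where $\x_i=(1,\z_i\tp)\tp$ has dimension $d=p+1$ and the errors are uncorrelated with mean zero and variance $\sigma^2$. Let $\Z$ and $\X$ have rows $\z_i\tp$ and $\x_i\tp$. We assume only that $\X$ has rank $d$ and that $d\le k\le n$. Put
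\[
\cW=\Big\{\w\in[0,1]^n:\sum_iw_i=k\Big\},\qquad \M(\w)=\sum_iw_i\x_i\x_i\tp .
\]
Subdata of size $k$ correspond to a $0$--$1$ vector $\bdelta\in\cW$. If $\bdelta$ is chosen using only $\Z$ and independent random numbers, and $\M(\bdelta)$ is nonsingular, then given $\Z$ and $\bdelta$ the least squares estimator is unbiased with covariance matrix $\sigma^2\M(\bdelta)^{-1}$.

We minimize either the D-criterion or a linear criterion,
\[
\pD(\w)=|\M(\w)|^{-1/d},\qquad \pK(\w)=\tr\{\K\tp\M(\w)^{-1}\K\}.
\]
Here $\K\ne\mathbf0$ has $d$ rows and at most $d$ columns, and both criteria are $+\infty$ when $\M(\w)$ is singular. The choice $\K=\I$ gives A-optimality, and a single column gives c-optimality. Write $\phi^*=\inf_{\w\in\cW}\phi(\w)$, which is a lower bound for all subdata of size $k$.

Time counts operations on real numbers, with unit cost for a uniform or normal random number. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The constants in $O(\cdot)$ are also absolute.

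\begin{thm}\label{thm:main}
Let $0<\eps\le1/10$ and $0<\alpha\le1/2$. Let $\phi=\pD$ and $a=2$, or let $\phi=\pK$ and $a=4$. There is a randomized algorithm that does not use the responses, runs in time
\[
O\Big[\big\{np\,\eps^{-a}+k(p/\eps)^{C}\big\}\log(1/\alpha)\Big],
\]
and has the following property. For every full data set and every $k\ge Cp/\eps^2$, with probability at least $1-\alpha$ it returns subdata $\bdelta$ of size $k$ with
\[
\phi(\bdelta)\le(1+\eps)\phi^*.
\]
For $\phi=\pD$ and every $k\ge d$, the same holds with $e(1+\eps)$ in place of $1+\eps$.
\end{thm}

\subsection{Analysis of the existing IBOSS guarantees}\label{sec:old}
IBOSS takes the $m=k/(2p)$ smallest and $m$ largest values of each covariate in turn. Let $\mathbf R$ be the correlation matrix of its subdata, and let $z_{(i)j}$ be the order statistics of covariate $j$. Theorems 2--4 of \cite{WYS} give
\begin{align}
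\frac{\pD^*}{\pD(\bdelta)}&\ge\bigg[\prod_{j=1}^p\frac{\lambda_{\min}(\mathbf R)}{p}
\Big\{\frac{z_{(n-m+1)j}-z_{(m)j}}{z_{(n)j}-z_{(1)j}}\Big\}^2\bigg]^{1/d},\label{eq:oldD}\\
\Var(\hat\beta_j|\Z)&\le\frac{4p\sigma^2}{k\lambda_{\min}(\mathbf R)(z_{(n-m+1)j}-z_{(m)j})^2}.\label{eq:oldV}
\end{align}

The factor $p$ cannot be removed by a better analysis. Let $p$ and $m$ be powers of two, let $\gamma>0$, and let $\mathbf e_j$ be the coordinate vectors. Suppose that the $\z_i$ consist of $m$ copies of each vector $\pm(1+\gamma)\mathbf e_j$, the $k$ rows formed by $p$ nonconstant columns of a normalized Hadamard matrix, and any number of zero vectors. IBOSS selects the first group, so $\mathbf R=\I$ and $\M(\bdelta)=k\,\mathrm{diag}\{1,(1+\gamma)^2\I/p\}$. The second group has information matrix $k\I$. As $\gamma\to0$, the D-efficiency of IBOSS tends to $p^{-p/(p+1)}$, and each slope variance tends to $p$ times its optimal value.

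Theorem~\ref{thm:main} replaces the right side of \eqref{eq:oldD} by $1/(1+\eps)$. For any chosen slope, it replaces the right side of \eqref{eq:oldV} by $1+\eps$ times the smallest variance that any subdata can achieve.

\subsection{Four basic tools}
From here on $0<\eps\le1/10$, $\kappa=n/k$ and $L=1+\log\kappa$. The letter $P$ stands for a quantity that is at most $(d/\eps)^C$, and it may change between occurrences. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $\preceq$ is the Loewner ordering.

Let $\U$ have $d$ rows and at most $d$ columns. We call $s_i(\U)=\|\U\tp\x_i\|^2$ the {\em score} of row $i$. For a set $V$ of at least $k$ rows, let $h_V(\U)$ be the sum of the $k$ largest scores in $V$. If $\tau$ is the $k$th largest of them, then
\begin{equation}\label{eq:topk}
h_V(\U)=k\tau+\sum_{i\in V}\{s_i(\U)-\tau\}_+ .
\end{equation}

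An exact score costs $O(d^2)$, which is too much to pay for every row. We use a sequential test instead, called a {\em screen} with parameters $(\U,\theta)$, where $\theta>0$. Draw independent vectors $\bv_1,\ldots,\bv_{2d}\sim N(\mathbf0,\U\U\tp)$. This costs $O(d^3)$, and the vectors are shared by all rows. For row $i$, compute in turn
\[
\xi_m=\{(\bv_{2m-1}\tp\x_i)^2+(\bv_{2m}\tp\x_i)^2\}/2,\qquad m=1,\ldots,d,
\]
and discard the row as soon as $\xi_1+\cdots+\xi_m\le m\theta$. If the row is never discarded, compute its score exactly, and {\em report} the row if the score exceeds $\theta$.

\begin{lemma}\label{lem:screen}
A row with score $s>\theta$ fails to be reported with probability at most $\theta/s$. A row with score $s<\theta$ costs $O\{d\theta/(\theta-s)\}$ expected time. No row costs more than $O(d^2)$.
\end{lemma}

Thus the expected score that escapes the screen is at most $\theta$, however large $s$ is. The next three lemmas are standard or follow from known results.

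\begin{lemma}\label{lem:sample}
Let $S$ contain each row independently with probability $q$. With probability at least $1-1/n$, every set $A=\{i:s_i(\U)>\theta\}$, for all $\U$ and all real $\theta$ simultaneously, satisfies $|A|\le(2|A\cap S|+16d^2kL)/q$.
\end{lemma}

\begin{lemma}\label{lem:solve}
Let $V$ be a set of at least $k$ rows that spans $\mathbb R^d$. In time $|V|PL$ one can find $\w\in\cW$, supported on $V$ and with $\M=\M(\w)$ nonsingular, that has whichever of these properties is requested:
\[
\text{\rm(i)}\ \ h_V(\M^{-1/2})\le(1+\eps)d;\qquad
\text{\rm(ii)}\ \ h_V(\M^{-1}\K)\le(1+2\eps)\pK(\w).
\]
\end{lemma}

\begin{lemma}\label{lem:round}
Let $\w\in\cW$ be supported on $V$, with $\M(\w)$ nonsingular. If $k\ge5d/\eps^2$, one can find in time $|V|P$ subdata $\bdelta$ with $\M(\bdelta)\succeq(1-3\eps)\M(\w)$. For every $k\ge d$, one can find in the same time subdata with $\pD(\bdelta)\le e(1+\eps)\pD(\w)$.
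\end{lemma}

Scores depend on $\U$ only through $\U\U\tp$, so a Cholesky factor of $\M^{-1}$ can replace $\M^{-1/2}$ in computations.

\section{The D-optimality criterion and a linear-time algorithm}\label{sec:D}
The following algorithm computes a short sequence of designs on a growing working set and averages them.

\begin{alg}[D-optimality]\label{alg:D}
Let $T=1+\lceil1/\eps\rceil$.
\begin{enumerate}[(1)]
\item Draw $S$ as in Lemma~\ref{lem:sample} with $q=\kappa^{-1/2}$. Let $V_1$ consist of $S$, the first $k$ rows, and all rows outside the span of these. The last group is found by taking inner products with one normal vector in the orthogonal complement of the span.
\item For $t=1,\ldots,T$, obtain $\w_t$ from Lemma~\ref{lem:solve}(i) on $V_t$. Put $\U_t=\M(\w_t)^{-1/2}$, and let $\tau_t$ be the $k$th largest of the scores $s_i(\U_t)$, $i\in V_t$. Apply a new screen $(\U_t,\tau_t+\eps d/k)$ to the rows outside $V_t$, and add the reported rows to form $V_{t+1}$.
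\item Return $\bar\w=T^{-1}\sum_t\w_t$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:D}
Algorithm~\ref{alg:D} takes expected time $O(np/\eps^2)+kP$. For every fixed $\w\in\cW$,
\begin{equation}\label{eq:trace}
\Exp\,\tr\{\M(\bar\w)^{-1}\M(\w)\}\le(1+5\eps)d .
\end{equation}
In particular, $\Exp\,\pD(\bar\w)\le(1+5\eps)\pD^*$.
\end{thm}

\begin{remark}
The same design controls every contrast. Since $\M(\w)\preceq\tr\{\M(\bar\w)^{-1}\M(\w)\}\M(\bar\w)$, inequality \eqref{eq:trace} gives $\Exp\,\pK(\bar\w)\le(1+5\eps)d\,\pK^*$ for every $\K$. When $k\ge5d/\eps^2$, Lemma~\ref{lem:round} transfers this to one set of subdata, with an extra factor $(1-3\eps)^{-1}$. This is a counterpart of \eqref{eq:oldV} that holds for each slope and involves no correlation matrix.
\end{remark}

\begin{remark}
The order $np$ is necessary when $k\le n/10$. Take data in general position, and replace one uniformly chosen entry of $\Z$ by a very large number. Subdata that omit its row have D-efficiency close to zero. An algorithm that reads at most $np/10$ entries includes that row with probability at most $1/5$.
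\end{remark}

To assess the dependence on $\eps$, call the evaluation of $\bv\tp\z_i$, for one row $i$ and one vector $\bv$, a {\em probe}. Algorithm~\ref{alg:D} can be run through probes alone, since $p$ probes reveal a row. The proof of Theorem~\ref{thm:D} shows that it makes $O(n/\eps^2)+kP$ probes in expectation. The leading term cannot be improved.

\begin{thm}\label{thm:low}
Let $\eps\le c$, $p\ge C\eps^{-2}\log n$ and $Cp/\eps^2\le k\le cn$. Suppose that an algorithm sees $\Z$ only through adaptively chosen probes, and that for every full data set it returns, with probability at least $2/3$, subdata whose value of $\pD$ is at most $1+\eps$ times that of the best subdata. Then for some full data set it makes at least $cn/\eps^2$ probes in expectation.
\end{thm}

\section{Variances of parameter estimators}\label{sec:L}
The averaging argument behind Theorem~\ref{thm:D} is specific to the determinant. For a linear criterion we work with the dual problem, in the spirit of \cite{Elfving}. By the Cauchy--Schwarz inequality, whenever $\M(\w)$ is nonsingular,
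\begin{equation}\label{eq:CS}
\langle\K,\U\rangle^2\le\pK(\w)\sum_iw_is_i(\U).
\end{equation}
We therefore increase $\langle\K,\U\rangle$ while keeping the average of the $k$ largest scores at most one.

We do this by optimizing over a sequence of very small balls \citep[cf.][]{Carmon}. There are many steps, but their total length is only $O\{\log(1/\eps)\}$. Over a short stretch of the path few scores change much, and those rows can be found without visiting all the data. To find them we use random signed sums of rows \citep{CW}, arranged in a binary tree \citep[cf.][]{CM}. Checking for changes over dyadic time intervals is an idea from \cite{BLSS}. Our analysis needs only two trees in all, and its costs decrease geometrically over the time scales. This is why no logarithm appears.

Let $N=2^J$ be the power of two in $(\kappa^{1/10}/2,\kappa^{1/10}]$, and set
\begin{gather*}
\rho=\eps^{7/4},\qquad r=\rho/N,\qquad T_0=\lceil7\rho^{-1}\log(1/\eps)\rceil,\qquad T=T_0N,\\
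R=\lceil\eps^{-1}\log(4T_0)\rceil,\qquad H_j=\lceil6j/5\rceil,\qquad \eta_j=\rho\,2^{-2j/5}.
\end{gather*}
The {\em level} of a time $t$ is the least $j\in\{0,\ldots,J\}$ such that $2^{J-j}$ divides $t$. At most $T_02^j$ of the times $1,\ldots,T$ have level $j$. If $t$ has level $j\ge1$, then $t^-=t-2^{J-j}$ has a smaller level.

To {\em hash} the rows into $m$ cells, give each row an independent uniform cell and an independent uniform sign. Let $\ba_u$ be the signed sum of the $\x_i$ in cell $u$. To build a {\em tree}, hash the rows into the leaves of a complete binary tree with between $n$ and $2n$ leaves, and store at each internal node $u$ the sum $\ba_u$ of the vectors at its children. Leaves have height zero. A tree is built in $O(nd)$ time.

The algorithm maintains a working set $V_t$, in which each row has a fixed offset $b_i\ge0$. Define the convex set
\begin{equation}\label{eq:C}
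\cC_t=\Big\{(\U,\tau):\ \|\U\|\le3,\ \ 0\le\tau\le1,\ \ k\tau+\sum_{i\in V_t}\{s_i(\U)-b_i-\tau\}_+\le k\Big\},
\end{equation}
where $\U$ has the same shape as $\K$.

\begin{alg}[Linear criteria]\label{alg:L}
Start from $(\U_0,\tau_0)=(\mathbf0,0)$.
\begin{enumerate}[(1)]
\item Hash the rows into $Cd^2$ cells, and find $\A$ with $\A(\sum_u\ba_u\ba_u\tp)\A\tp=n\I$. From now on, $\x_i$ and $\K$ stand for $\A\x_i$ and $\A\K$.
\item Draw $S$ as in Lemma~\ref{lem:sample} with $q=N^{-2}$. Let $V_0$ consist of $S$ and the rows reported by one screen $(\I,N^2)$ of all rows. Put $b_i=0$ on $V_0$.
\item Build two independent trees.
\item For $t=1,\ldots,T$, with $j$ the level of $t$:
\begin{enumerate}[(a)]
\item Among the points of $\cC_{t-1}$ within Euclidean distance $r$ of $(\U_{t-1},\tau_{t-1})$, find $(\U_t,\tau_t)$ that maximizes $\langle\K,\U\rangle$ up to an error $\eps r\|\K\|/(14\sqrt\kappa)$. Use the deterministic ellipsoid method.
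\item If $j=0$, all rows are {\em candidates}. Otherwise draw a standard normal matrix $\G_t$ with eight columns, and call a node $u$ {\em heavy} if $\|\G_t\tp(\U_t-\U_{t^-})\tp\ba_u\|>\eta_j$. In each tree, examine all nodes of height $H_j$, and recursively examine the children of each heavy node examined. The candidates are the rows in the heavy leaves reached in either tree.
\item Apply $(j+1)R$ new screens $(\U_t,\tau_t+2\eps)$ to the candidates outside $V_{t-1}$. Form $V_t$ by adding each row reported at least once, with offset $b_i=s_i(\U_t)-\tau_t$.
\end{enumerate}
\item Return the design $\hat\w$ given by Lemma~\ref{lem:solve}(ii) on $V_T$.
\end{enumerate}
\end{alg}

\begin{remark}
Step (1) does not change $\pK$. The transformation is never applied to all rows or nodes, because $\bv\tp(\A\x)=(\A\tp\bv)\tp\x$. The offsets ensure that $(\U_t,\tau_t)\in\cC_t$, so a row that is found late does not force the path to jump. If a matrix to be inverted is singular, or if $|V_0|<k$, the run counts as a failure.
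\end{remark}

\begin{thm}\label{thm:L}
There is an absolute constant $C_0$ such that the following holds when $\kappa\ge(d/\eps)^{C_0}$. For every full data set and every $\K$, with probability at least $0.9$, Algorithm~\ref{alg:L} stops within $O(np/\eps^4)$ operations and $\pK(\hat\w)\le(1+C\eps)\pK^*$.
\end{thm}

\begin{remark}
For weights $c_j\ge0$, not all zero, take $\K=\mathrm{diag}(0,\sqrt{c_1},\ldots,\sqrt{c_p})$. Theorem~\ref{thm:main} then minimizes $\sum_jc_j\Var(\hat\beta_j|\Z,\bdelta)$ within a factor $1+\eps$. The IBOSS subdata are among the competitors. So whenever the algorithm succeeds, each upper bound for this sum that follows from Theorems 4--6 of \cite{WYS} also holds for our subdata, up to that factor.
\end{remark}

\section{Concluding remarks}\label{sec:end}
For D-optimality and all linear criteria, nearly optimal subdata can be selected from any sufficiently tall data set in time proportional to its size. The results are theoretical, and we report no numerical experiments. Algorithm~\ref{alg:D} is simple, but the constants in Algorithm~\ref{alg:L} are large.

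Several questions remain. We have not optimized the term $k(p/\eps)^C$, and we do not know whether it can be reduced, for fixed $\eps$, to the $O(kp^2)$ needed to fit the subdata. The exponent four in Theorem~\ref{thm:L} is not claimed to be best possible. It is also open whether time $O(np)$ suffices for E-optimality, or for a deterministic algorithm.

\appendix
\section{Appendix}
\subsection{Proofs of Lemmas~\ref{lem:screen}--\ref{lem:round}}
\begin{proof}[Proof of Lemma~\ref{lem:screen}]
The case $s=0$ is trivial. Otherwise the $\xi_m$ are independent exponential variables with mean $s$, so their partial sums are arrival times of a Poisson process $\Pi$ of rate $1/s$. The row is discarded exactly when $\Pi(m\theta)/m\ge1$ for some $m\le d$. These ratios are averages of i.i.d.\ variables with mean $\theta/s$, so they form a nonnegative reverse martingale. Doob's maximal inequality bounds the probability by $\theta/s$.

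Now let $s<\theta$, and let $m^*\le d$ be the number of $\xi_m$ computed. The row survived the first $m^*-1$ steps, so $m^*\theta-\sum_{m\le m^*}\xi_m\le\theta$. Wald's identity gives $(\theta-s)\Exp m^*\le\theta$. The exact score is computed only if $m^*=d$, so for every $s$ the cost is $O(dm^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The sets $A$ are cut out by halfspaces acting on the symmetric matrices $\x_i\x_i\tp$. Their Vapnik--Chervonenkis dimension is at most $d(d+1)/2+1\le d^2$, so by Sauer's lemma there are at most $(n+1)^{d^2}$ of them. Note that $\log(n+1)\le kL$. A set that violates the claim has $q|A|>16d^2\log(n+1)$ and $|A\cap S|<q|A|/2$. By Chernoff's bound this has probability at most $e^{-q|A|/8}\le(n+1)^{-2d^2}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
We use a vertex direction method \citep[cf.][]{Wynn}. Take $(a,b)=(0,1)$ for (i) and $(a,b)=(1,\eps)$ for (ii), and put
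\[
F(\w)=a\log\pK(\w)-\frac bd\log|\M|,\qquad
\Q=\frac{a\,\M^{-1}\K\K\tp\M^{-1}}{\pK(\w)}+\frac bd\M^{-1}.
\]
Then $\tr(\Q\M)=a+b$. Start with equal weights on $V$. Stop when the $k$ largest values of $\x_i\tp\Q\x_i$ on $V$ sum to at most $a+b+\eps$, which implies the requested property.

Otherwise, the segment from $\w$ to the indicator of those $k$ rows contains a point $\w'$ with $\tr\{\Q\M(\w')\}=a+b+\eps\le2$. Since $\Q\succeq(\eps/d)\M^{-1}$, the eigenvalues of $\M^{-1/2}\M(\w')\M^{-1/2}-\I$ lie in $[-1,\Gamma]$, where $\Gamma=2d/\eps$. For $y\ge-1/2$ we have $(1+y)^{-1}\le1-y+2y^2$ and $-\log(1+y)\le-y+y^2$. Together with $\log x\le x-1$, these give
\[
F\{(1-\gamma)\w+\gamma\w'\}-F(\w)\le-\gamma\eps+3\gamma^2\Gamma^2,\qquad0\le\gamma\le1/2 .
\]
The step $\gamma=\eps/(6\Gamma^2)$ therefore lowers $F$ by at least $\eps^2/(12\Gamma^2)$. Every design on $V$ has an information matrix at most $\kappa$ times the initial one, so $F$ can fall by at most $2\log\kappa$. There are at most $PL$ steps, and each costs $O(|V|d^2)$.
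\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
We use two published results. For $\eps\le1/3$ and $k\ge5d/\eps^2$, the algorithm of \citet[Theorem 2.1 and equation (2.2) of the arXiv version]{ALSW} rounds any $\w\in\cW$ in polynomial time to subdata with $\M(\bdelta)\succeq(1-3\eps)\M(\w)$. For $k\ge d$, the deterministic polynomial-time algorithm of \cite{SX} finds subdata whose value of $\pD$ is at most $e$ times that of the relaxation. We allow a factor $1+\eps$ for solving the relaxation. It remains to make the time linear in $|V|$.

Any $d^2+1$ of the pairs $(1,\x_i\x_i\tp)$ are linearly dependent. While more than $d^2$ weights are fractional, move $d^2+1$ of them along such a dependence until one reaches $0$ or $1$. This preserves the total weight and the information matrix, and takes total time $|V|P$.

If $k\ge d^2/\eps$, apply this procedure to $(1-\eps)\w$ and round the remaining fractional weights up. At most $(1-\eps)k+d^2\le k$ rows are selected. After padding to size $k$, we have $\M(\bdelta)\succeq(1-\eps)\M(\w)$, which gives both claims. If $k<d^2/\eps$, apply the procedure to $\w$. The support then has at most $k+d^2\le P$ rows, and we run the cited algorithms on it.
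\end{proof}

\subsection{Proof of Theorem~\ref{thm:D}}
Write $s_{ti}=\x_i\tp\M(\w_t)^{-1}\x_i$ and $\theta_t=\tau_t+\eps d/k$. Let $I_{ti}$ indicate that row $i$ is reported in round $t$. Condition on everything before the screen of round $t$. For $i\notin V_t$, Lemma~\ref{lem:screen} shows that $(1-I_{ti})s_{ti}$ has conditional mean at most $\theta_t$. By \eqref{eq:topk}, the conditional mean of $\sum_iw_i(1-I_{ti})s_{ti}$ is therefore at most
\begin{equation}\label{eq:oneround}
\sum_{i\in V_t}w_is_{ti}+\theta_t\sum_{i\notin V_t}w_i
\le k\tau_t+\sum_{i\in V_t}(s_{ti}-\tau_t)_++\eps d\le(1+2\eps)d .
\end{equation}

A row is reported at most once. So for each $i$ there is a set $B$ of $T-1$ rounds with $I_{ti}=0$. Since $\M(\bar\w)\succeq T^{-1}\sum_{t\in B}\M(\w_t)$ and matrix inversion is convex,
\[
\x_i\tp\M(\bar\w)^{-1}\x_i\le\frac{T}{(T-1)^2}\sum_{t\in B}s_{ti}
\le\frac{T}{(T-1)^2}\sum_{t=1}^T(1-I_{ti})s_{ti}.
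\]
Multiply by $w_i$, sum over $i$, and apply \eqref{eq:oneround}. The left side of \eqref{eq:trace} is at most $(1+\eps)^2(1+2\eps)d\le(1+5\eps)d$. The claim about $\pD$ follows from the arithmetic--geometric mean inequality, $\pD(\bar\w)/\pD(\w)\le\tr\{\M(\bar\w)^{-1}\M(\w)\}/d$.

For the time, first suppose that the conclusion of Lemma~\ref{lem:sample} holds, and put $\nu=18d^2kL\sqrt\kappa$. The rows outside the span in step (1) are those with positive score for the projection onto its complement. None is in $S$, so there are at most $\nu$ of them. In round $t$, fewer than $k$ rows of $S\subseteq V_t$ have a score above $\tau_t$, so at most $\nu$ rows do in all. Each of these costs $O(d^2)$. Each other row costs $O(d/\eps)$ in expectation, because $\theta_t\le(1+2\eps)d/k$ and $\theta_t-\tau_t=\eps d/k$. Over all rounds, those other rows cost $O(nd/\eps^2)$.

Also $|V_t|\le|S|+k+t\nu$ and $\Exp|S|=k\sqrt\kappa$. All remaining work, including a later application of Lemma~\ref{lem:round}, thus has expected cost at most $O(nd)+PL^2k\sqrt\kappa$. Since $L^2\sqrt\kappa=O(\kappa^{3/4})$ and $P\kappa^{3/4}\le\kappa+P^4$, this is $O(nd)+kP$. Finally, the conclusion of Lemma~\ref{lem:sample} fails with probability at most $1/n$, and the time never exceeds $nPL$. This adds at most $PL$ to the expectation, which is absorbed in the same way.\qed

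\subsection{Proof of Theorem~\ref{thm:low}}
Generate the rows independently as follows. Let $\omega_i$ be Bernoulli with mean $2k/n$, and let $\z_i\sim N\{\mathbf0,(1+20\eps\omega_i)\I\}$. Call row $i$ marked if $\omega_i=1$. With probability at least $0.9$, the following three statements hold.
\begin{enumerate}[(a)]
\item For all $i$, $\|\x_i\|^2\le(1+\eps)(1+20\eps\omega_i)d$. This follows from the chi-squared tail bound and $p\ge C\eps^{-2}\log n$.
\item At least $k$ rows are marked.
\item The first $k$ marked rows have $\M\succeq(1-\eps)k\,\mathrm{diag}\{1,(1+20\eps)\I\}$. Indeed, the second moment matrix of $k\ge Cd/\eps^2$ independent isotropic vectors with bounded sub-Gaussian norm is within $\eps$ of $\I$ in operator norm with probability at least $0.99$ \citep[Theorem 5.39]{Versh}.
\end{enumerate}
On this event the best subdata have $|\M|^{1/d}\ge(1-\eps)(1+20\eps)^{p/d}k\ge(1+18\eps)k$. Subdata with fewer than $k/2$ marked rows have $|\M|^{1/d}\le\tr(\M)/d\le(1+\eps)(1+10\eps)k$, and so are not within a factor $1+\eps$ of the best. Hence the algorithm selects at least $(2/3-0.1)k/2\ge k/4$ marked rows in expectation. It follows that
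\begin{equation}\label{eq:gap}
\frac1n\sum_i\Pr(\delta_i=1|\omega_i=1)\ge\frac18,\qquad
\frac1n\sum_i\Pr(\delta_i=1|\omega_i=0)\le\frac{k}{n-2k}\le\frac1{16}.
\end{equation}

We may assume that the probes of each row are orthonormal. Given the past and $\omega_i$, a new probe of row $i$ then has law $N(0,1+20\eps\omega_i)$, while the law of a probe of another row does not depend on $\omega_i$. Let $n_i$ be the number of probes of row $i$. By the chain rule, the Kullback--Leibler divergence between the laws of the run under $\omega_i=0$ and $\omega_i=1$, in that order, is at most $100\eps^2\Exp(n_i|\omega_i=0)$. Pinsker's and Jensen's inequalities, with \eqref{eq:gap}, give
\[
16^{-2}\le50\eps^2n^{-1}\sum_i\Exp(n_i|\omega_i=0).
\]
Since $\Pr(\omega_i=0)\ge1/2$, we obtain $\Exp\sum_in_i\ge cn/\eps^2$. The same bound therefore holds for some fixed data set.\qed

\subsection{Proof of Theorem~\ref{thm:L}}
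None of the exponents hidden in $P$ depends on $C_0$, and $L=O(1+\log N)$. By choosing $C_0$ last, we may therefore assume that each quantity $PL^2$ below is at most $N$. Recall also that $N^{10}\le\kappa$ and $2^{H_J}\le2N^2$.

\subsubsection{The preliminary steps}
When the rows are hashed into $m$ cells, a second moment calculation \citep{NN} gives
\begin{equation}\label{eq:hash}
\Exp\Big\|(\X\tp\X)^{-1/2}\Big(\sum_u\ba_u\ba_u\tp\Big)(\X\tp\X)^{-1/2}-\I\Big\|^2\le\frac{d^2+d}{m}.
\end{equation}
So with probability at least $0.99$, step (1) produces coordinates in which
\begin{equation}\label{eq:white}
n\I/2\preceq\X\tp\X\preceq2n\I .
\end{equation}
We condition on such an outcome throughout. Then $\sum_i\|\x_i\|^2\le2nd$. By Lemma~\ref{lem:screen},
\begin{equation}\label{eq:long}
\|\x_i\|^2\Pr(i\notin V_0)\le N^2\qquad\text{for every }i.
\end{equation}

Let $\cE_1$ be the event, determined by step (2), that the conclusion of Lemma~\ref{lem:sample} holds, that $k\le|S|\le2qn$, and that
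\begin{equation}\label{eq:ball}
h_{V_0}(\U)\le k\quad\text{implies}\quad\|\U\|\le3 .
\end{equation}
We claim that $\Pr(\cE_1)\ge0.99$. The bounds on $|S|$ follow from Chernoff's bound. For \eqref{eq:ball}, let $B=\{i:\|\x_i\|^2\le N^3\}$. By \eqref{eq:long} and by independence of the sampling,
\[
\Exp\sum_{i\notin B\cup V_0}\|\x_i\|^2\le\frac{2nd}{N},\qquad
\Exp\Big\|\sum_{i\in B}\big(1-q^{-1}1_{\{i\in S\}}\big)\x_i\x_i\tp\Big\|^2\le2N^5nd .
\]
Except with probability $O(d/N)$, both the first sum and the norm of the second are at most $n/16$. Suppose so, and let $h_{V_0}(\U)\le k$. The average score over $V_0$ is then at most one, and so is the average over $S$. Hence
\[
\frac n2\|\U\|^2\le\sum_is_i(\U)\le\sum_{i\in V_0}s_i(\U)+\frac1q\sum_{i\in S}s_i(\U)+\frac n8\|\U\|^2\le3n+\frac n8\|\U\|^2 .
\]
Thus $\|\U\|^2\le8$, which proves the claim.

On $\cE_1$, the set $V_0$ spans $\mathbb R^d$ by \eqref{eq:ball}, and $|V_0|\le4nd/N^2$. If $(\U,\tau)$ lies in any set of the form \eqref{eq:C}, then at most $k/\eps$ rows of $S$ have a score above $\tau+\eps$, because their offsets are zero. Lemma~\ref{lem:sample} gives
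\begin{equation}\label{eq:nu}
|\{i:s_i(\U)>\tau+\eps\}|\le\nu,\qquad \nu=N^2(2k/\eps+16d^2kL)\le PLN^2k .
\end{equation}

Let $\cE_2$ be the event that, in both trees,
\begin{equation}\label{eq:tree}
\sum_{u\text{ of height }h}\ba_u\ba_u\tp\preceq3n\I\quad(0\le h\le H_J),
\qquad\sum_{\text{leaves }u}|u|^{12}\le Cn,
\end{equation}
where $|u|$ is the number of rows in leaf $u$. The nodes of height $h$ form a hashing into at least $n2^{-h}$ cells. By \eqref{eq:hash}, the first condition fails with probability $O(d^2N^2/n)$. Leaf sizes are binomial with mean at most one, so Markov's inequality handles the second. Thus $\Pr(\cE_2)\ge0.99$.

\subsubsection{The offsets are small in expectation}
For a row outside $V_T$, define $b_i=\{s_i(\U_T)-\tau_T\}_+$.

\begin{lemma}\label{lem:offset}
For every row $i$, $\Exp(b_i1_{\cE_1\cap\cE_2})\le C\eps$.
\end{lemma}

\begin{proof}
Condition on an outcome of step (2) in $\cE_1$ with $i\notin V_0$. By \eqref{eq:long}, it suffices to prove that, conditionally,
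\begin{equation}\label{eq:goal}
\Exp(b_i1_{\cE_2})\le C\eps(1+\|\x_i\|^2/N^2).
\end{equation}
Let $\zeta$ be the time at which $i$ is added, with $\zeta=T$ if it never is. Then $b_i=\{s_i(\U_\zeta)-\tau_\zeta\}_+\le9\|\x_i\|^2$.

{\em A reference run.} The path depends on the trees, so we first separate it from the position of row $i$. Draw all normal vectors for step (4) in advance. Run step (4) a second time with the same random numbers, but with row $i$ deleted from both trees and never screened. Mark the quantities of this reference run by primes. Let $\mathcal F$ be generated by all random numbers except the two leaves and two signs of row $i$. The reference run is $\mathcal F$-measurable. Given $\mathcal F$, the two leaves of $i$ are independent and uniform.

Let $A$ be the set of rows $l\ne i$ with $s_l(\U'_t)>\tau'_t+\eps$ for some $t$. By \eqref{eq:nu}, $|A|\le T\nu$. Say that a {\em collision} occurs if, in some tree, row $i$ shares its ancestor of height $H_J$ with a row of $A$. Then
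\begin{equation}\label{eq:coll}
\Pr(\text{collision})\le2T\nu\,2^{H_J}/n\le PLN^5/\kappa\le\eps/N^2 .
\end{equation}

Without a collision, $(\U_t,\tau_t)=(\U'_t,\tau'_t)$ for all $t\le\zeta$. To see this, suppose that the runs have the same points, working sets and offsets before time $t$. Step (4a) then gives the same point. A row $l\ne i$ can be reported in either run only if $l\in A$. The ancestors of such a row up to height $H_J$ do not contain $i$, so it is a candidate in both runs or in neither. It also faces the same screens. Hence the working sets and offsets agree after time $t$, unless $i$ is added.

{\em Errors of the screens.} In the actual run, let $Y$ be the maximum of $1$ and the ratios $s_i(\U_t)/(\tau_t+2\eps)$ over the times at which $i$ is screened and not reported. The screens at time $t$ are independent of the current point and candidates. So for $y\ge y_0=(4T_0)^{1/R}$, Lemma~\ref{lem:screen} gives
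\[
\Pr(Y>y)\le\sum_{j\ge0}T_02^jy^{-(j+1)R}\le2T_0y^{-R}\le(y_0/y)^R .
\]
Since $y_0\le e^\eps$ and $R\ge1/\eps$,
\begin{equation}\label{eq:Y}
\Exp Y\le y_0R/(R-1)\le1+C\eps .
\end{equation}

{\em Errors of the trees.} Fix a time $t$ of level $j\ge1$, and put $\bD=\U'_t-\U'_{t^-}$. Define $D_t=\|\bD\tp\x_i\|$ if, in each tree, some node $u$ containing $i$ and of height at most $H_j$ has $\|\G_t\tp\bD\tp\ba_u\|\le\eta_j$. Otherwise put $D_t=0$. If the runs agree through time $t$ and $i$ is not a candidate at $t$, then the first case holds.

For tree $m=1,2$, let $Z_m^2$ be the sum of $\|\G_t\tp\bD\tp\ba'_u\|^2$ over the nodes $u$ of height at most $H_j$ that contain $i$. At those nodes $\ba_u=\ba'_u\pm\x_i$. When $\bD\tp\x_i\ne\mathbf0$, the triangle inequality therefore gives
\begin{equation}\label{eq:Dt}
D_t\le\chi^{-1}\{\eta_j+\min(Z_1,Z_2)\},\qquad\chi=\|\G_t\tp\bD\tp\x_i\|/\|\bD\tp\x_i\| .
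\end{equation}
When $\bD\tp\x_i=\mathbf0$ we have $D_t=0$, and there is nothing to bound.

Let $\cE'\in\mathcal F$ be the event that $\sum_u\ba'_u(\ba'_u)\tp\preceq10n\I$ at each height up to $H_J$ in both trees. Since $\x_i\x_i\tp\preceq2n\I$ and $(\sqrt3+\sqrt2)^2<10$, we have $\cE_2\subseteq\cE'$. The node of height $h$ that contains $i$ is uniform among at least $n2^{-h}$ nodes. So on $\cE'$,
\[
\Exp(Z_m^2|\mathcal F)\le\mu,\qquad\mu=20\cdot2^{H_j}\|\bD\G_t\|^2 .
\]
The two trees are independent given $\mathcal F$, and hence $\Pr\{\min(Z_1,Z_2)>z\,|\,\mathcal F\}\le\mu^2/z^4$. Integration gives $\Exp\{\min(Z_1,Z_2)^3|\mathcal F\}\le4\mu^{3/2}$ on $\cE'$.

The matrix $\G_t$ is independent of $\bD$. Given $\bD$, the variable $\chi^2$ is chi-squared with eight degrees of freedom, so $\Exp\chi^{-6}\le C$. Also $\|\bD\|\le\rho2^{-j}$ and $2^{H_j/2}\rho2^{-j}\le\sqrt2\,\eta_j$, so $\Exp\mu^3\le C\eta_j^6$. By \eqref{eq:Dt} and the Cauchy--Schwarz inequality, $\Exp(D_t^31_{\cE'})\le C\eta_j^3$.

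Put $D=\sum_{j=1}^J\max\{D_t:t\text{ has level }j\}$. Bound the cube of each maximum by the sum of the cubes, and apply Minkowski's inequality. This gives
\begin{equation}\label{eq:D}
\{\Exp(D^31_{\cE_2})\}^{1/3}\le C\sum_{j\ge1}(T_02^j)^{1/3}\eta_j
=CT_0^{1/3}\rho\sum_{j\ge1}2^{-j/15}\le C\eps,
\end{equation}
because $T_0^{1/3}\rho\le C\eps^{7/6}\log^{1/3}(1/\eps)$.

{\em Combining the errors.} Suppose that there is no collision. Start at $t=\zeta-1$, and replace $t$ by $t^-$ as long as $t>0$ and $i$ is not a candidate at $t$. The levels strictly decrease. The process ends at a time $t_0\ge\zeta-N$ at which either $\U_{t_0}=\mathbf0$, or $i$ was screened and not reported. Since $\tau_{t_0}\le\tau_\zeta+Nr\le\tau_\zeta+\eps$, we have $s_i(\U_{t_0})\le Y(\tau_\zeta+3\eps)$. Adding the increments along the chain, and the one from $\zeta-1$ to $\zeta$, we get
\[
\|\U_\zeta\tp\x_i\|\le\{Y(\tau_\zeta+3\eps)\}^{1/2}+D+r\|\x_i\| .
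\]
Now use $(x+y)^2\le(1+\eps)x^2+2y^2/\eps$, $Y\ge1$ and $\tau_\zeta\le1$ to obtain
\[
b_i\le\{(1+\eps)(1+3\eps)Y-1\}+4(D^2+r^2\|\x_i\|^2)/\eps .
\]
By \eqref{eq:Y}, \eqref{eq:D} and $r\le\eps/N$, the right side satisfies the bound in \eqref{eq:goal}. By \eqref{eq:coll}, collisions contribute at most $9\eps\|\x_i\|^2/N^2$. This proves \eqref{eq:goal}.
\end{proof}

\subsubsection{The value of the criterion}
Work on $\cE_1$, and put
\[
g=\Big\{\frac{k\pK(\hat\w)}{1+2\eps}\Big\}^{1/2},\qquad
\U^\circ=\frac{g}{\pK(\hat\w)}\M(\hat\w)^{-1}\K .
\]
Then $\langle\K,\U^\circ\rangle=g$, and $h_{V_T}(\U^\circ)\le k$ by Lemma~\ref{lem:solve}(ii). Let $\tau^\circ$ be the $k$th largest score of $\U^\circ$ in $V_T$. By \eqref{eq:topk}, \eqref{eq:ball} and $b_i\ge0$, the point $(\U^\circ,\tau^\circ)$ belongs to every $\cC_t$.

Each $\cC_t$ has diameter less than $7$. So the point a fraction $r/7$ of the way from $(\U_{t-1},\tau_{t-1})$ to $(\U^\circ,\tau^\circ)$ is feasible in step (4a). By \eqref{eq:white}, $\pK(\hat\w)\ge\|\K\|^2/(2n)$, so $g\ge\|\K\|/(2\sqrt\kappa)$, and the error allowed in that step is at most $\eps gr/7$. Therefore
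\[
(1-\eps)g-\langle\K,\U_t\rangle\le(1-r/7)\{(1-\eps)g-\langle\K,\U_{t-1}\rangle\}.
\]
Since $Tr\ge7\log(1/\eps)$, it follows that $\langle\K,\U_T\rangle\ge(1-2\eps)g$.

Fix in advance a design $\w^*\in\cW$ with $\pK(\w^*)\le(1+\eps)\pK^*$. We have $(\U_T,\tau_T)\in\cC_T$, and $s_i(\U_T)\le\tau_T+b_i$ outside $V_T$. Hence $\sum_iw_i^*s_i(\U_T)\le k+\sum_iw_i^*b_i$, and \eqref{eq:CS} gives
\[
\frac{(1-2\eps)^2}{1+2\eps}\,\pK(\hat\w)\le(1+\eps)\pK^*\Big(1+\frac1k\sum_iw_i^*b_i\Big).
\]
By Lemma~\ref{lem:offset} and Markov's inequality, $\pK(\hat\w)\le(1+C\eps)\pK^*$ on $\cE_1\cap\cE_2$, apart from an event of probability at most $0.01$.

\subsubsection{The computing time}
Steps (1) and (3) cost $O(nd)+P$. In step (2), at most $4nd/N^2$ rows have $\|\x_i\|^2>N^2/2$, so by Lemma~\ref{lem:screen} the expected cost is $O(nd)$. For the remaining steps, condition on an outcome of steps (1)--(3) in $\cE_1\cap\cE_2$.

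We use the following form of the ellipsoid method \citep{BTN}. Suppose that a closed convex set in $\mathbb R^m$ lies in a known ball of radius $r$ and contains a ball of radius $r'$. Then one can find a point of the set that maximizes a linear function up to $\gamma$ times its range, with $O[m^2\log\{2+r/(r'\gamma)\}]$ calls to a separation oracle and $O(m^2)$ further operations per call.

By \eqref{eq:white}, $\cC_{t-1}$ contains all points with $\|\U\|\le1/(2\sqrt\kappa)$ and $0\le\tau\le1/2$, and hence a ball of radius $1/(4\sqrt\kappa)$. Contracting this ball toward the current point by the factor $r/7$ shows that we may take $r'=r/(28\sqrt\kappa)$ in step (4a). The range of the objective is at most $2r\|\K\|$, so $\gamma=\eps/(28\sqrt\kappa)$ suffices. A separation costs $O(|V_T|d^2)$, and $|V_T|\le|V_0|+T\nu$ by \eqref{eq:nu}. All the steps (4a), step (5), and a later application of Lemma~\ref{lem:round} therefore cost at most
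\[
T(|V_0|+T\nu)PL\le PL^2(n/N+N^4k)=O(n).
\]

Next consider step (4b) at level $j\ge1$. By \eqref{eq:tree}, the number of heavy nodes of a given height in one tree is at most $3n\|(\U_t-\U_{t^-})\G_t\|^2/\eta_j^2$. Given the past, this has mean at most $24n2^{-6j/5}$. There are at most $2n2^{-6j/5}$ nodes of height $H_j$. So the search examines $O\{(j+1)n2^{-6j/5}\}$ nodes in expectation, at cost $O(d)$ each.

By H\"older's inequality and \eqref{eq:tree}, any $m$ leaves contain at most $Cn^{1/12}m^{11/12}$ rows. By Jensen's inequality, the expected number of candidates is then $O(n2^{-11j/10})$. This bound also holds for $j=0$. A candidate with score at most $\tau_t+\eps$ costs $O(d/\eps)$ per screen in expectation. The searches and the screening of these candidates have total expected cost at most
\[
C\sum_{j\ge0}T_02^j\cdot n2^{-11j/10}\cdot(j+1)R\,d/\eps
=O(T_0Rnd/\eps)=O\{nd\,\eps^{-15/4}\log^2(1/\eps)\}=O(nd/\eps^4).
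\]
By \eqref{eq:nu}, there are at most $\nu$ other candidates at each time. Screening them and generating all normal vectors costs $O\{T(J+1)R(\nu d^2+d^3)\}\le PL^2N^3k=O(n)$.

By Markov's inequality, the time is $O(np/\eps^4)$ on $\cE_1\cap\cE_2$, apart from an event of probability at most $0.01$. The five exceptional events in the proof have total probability at most $0.05$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
We first obtain, with probability at least $0.9$, a design $\w$ with $\phi(\w)\le(1+C\eps)\phi^*$. For $\pD$, apply Markov's inequality to the nonnegative variable $\pD(\bar\w)/\pD^*-1$ in Theorem~\ref{thm:D}. For $\pK$ with $\kappa\ge(d/\eps)^{C_0}$, use Theorem~\ref{thm:L}. For $\pK$ with smaller $\kappa$, apply Lemma~\ref{lem:solve}(ii) to all rows, at cost $nPL\le kP$. Inequality \eqref{eq:CS}, applied to any competing design with $\U=\M(\w)^{-1}\K$, then gives $\pK(\w)\le(1+2\eps)\pK^*$.

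Round $\w$ by Lemma~\ref{lem:round}. The cost of rounding was included in the preceding proofs, and it is $kP$ in the last case. Stop any run that exceeds a large constant times $np\eps^{-a}+kP$ operations. A run then succeeds with probability at least $1/2$. Make $\lceil\log_2(1/\alpha)\rceil$ independent runs, evaluate $\phi$ for each output in time $O(kd^2)$, and keep the best. Replacing $\eps$ by $\eps/C$ completes the proof.\qed

\end{document}
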